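\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The Optimal Complexity of Pessimistic Equilibria in\\ Misspecified Saddle Point Problems without Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the learning problem behind a misspecified saddle point (SP) problem has many solutions, a decision maker may hedge against the worst of them. The existing analysis of this pessimistic model assumes that the parameter does not interact with the dual variable, which excludes misspecified constraints. We remove this assumption and determine the resulting first-order complexity. For a smooth coupling that is convex in the primal variable and separately concave in the dual variable and the parameter, finding an $\eps$-equilibrium over the $\delta$-optimal learning solutions takes
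\[
\tilde\Theta\big(\eps^{-7/3}+\eps^{-11/6}\delta^{-1/2}\big)
\]
oracle calls. The upper bound is attained by a restarted momentum method whose steps are separable SP problems. The lower bound holds for all deterministic methods that use values, gradients and projections, even for couplings that are affine in each variable. In particular, $7/3$ is the optimal exponent for Nash equilibria of smooth games between a team of two and an adversary. This improves the exponent $5/2$ given by nonconvex--concave methods.
\end{abstract}

\section{Introduction}

In a misspecified saddle point (SP) problem, a convex--concave function $\Phi(x,y;\theta)$ depends on a parameter $\theta$ that is known only as a solution of a learning problem. If the data do not identify $\theta$, one must decide which learning solution to use. Ahmadi and Yazdandoost Hamedani \cite{AH} take the least favorable one, and relax optimality in the learning problem by a tolerance $\delta>0$ so that Slater's condition holds. We study the resulting problem:
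\begin{equation}\label{eq:prob}
\begin{aligned}
&(Optimization):\quad \min_{x\in X}\ \max_{y\in Y}\ \max_{\theta\in\Xi_\delta}\ \Phi(x,y;\theta),\\
&(Learning):\qquad\ \ \Xi_\delta\triangleq\{\theta\in\Xi:\ \ell(\theta)\le \ell^*+\delta\},\qquad \ell^*\triangleq\min_{\theta\in\Xi}\ell(\theta).
\end{aligned}
\end{equation}
Two difficulties are identified in \cite{AH}. The function $\Phi$ need not be jointly concave in $(y,\theta)$, and the set of learning solutions is implicit. The first difficulty is avoided there by assuming that the coupling is \emph{separable}:
\begin{equation}\label{eq:sep}
\Phi(x,y;\theta)=g_1(x,\theta)+g_2(x,y).
\end{equation}
For a Lagrangian, this confines the unknown parameter to the objective. Once it enters a constraint, it is multiplied by a dual variable and \eqref{eq:sep} fails.

We ask what can be computed without \eqref{eq:sep}, and at what cost. Global optimality admits no dimension-free deterministic guarantee (Remark~\ref{rem:global}). However, the primal--dual gap has a natural extension. It asks that $(x,y)$ solve the SP problem with parameter $\theta$, and that $\theta$ be the worst element of $\Xi_\delta$ for $(x,y)$. We call such a triple an \emph{equilibrium}. Under \eqref{eq:sep}, equilibria are exactly the saddle points of \eqref{eq:prob}. We determine their complexity in both $\eps$ and $\delta$, up to logarithmic factors.

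\subsection{Literature Review}

\paragraph{Misspecified Problems.}
Simultaneous learning and optimization with a unique learning solution has been studied for stochastic problems, variational inequalities and conic programs \cite{JS,AS,AAS}, and for SP problems \cite{AH}. For multiple learning solutions, \cite{AH} states an $\mathcal O(1/\sqrt K)$ rate under \eqref{eq:sep}, with $\delta=1/\sqrt K$. Related methods for simple bilevel problems \cite{ZCXZ} and bilevel variational inequalities \cite{SY} use a convex objective or a monotone operator at the upper level. Problem \eqref{eq:prob} has neither.

\paragraph{Team Games and Nonconvex--Concave Problems.}
Our equilibria are the Nash equilibria of a game in which the team $(y,\theta)$ plays against $x$. Such games go back to \cite{vSK}, and \cite{AKP} gives an algorithm for finite games that is polynomial in $1/\eps$. If one can project onto $\Xi_\delta$, then one may treat $(y,\theta)$ as a single nonconcave block and apply \cite{LJJ,OLR,KM}. This takes $\tilde{\mathcal O}(\eps^{-5/2})$ gradient evaluations, the best earlier bound we know for this class. Table~\ref{tab} compares these results.

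\paragraph{Acceleration and Lower Bounds.}
Restarting a momentum method when it moves far, and averaging its iterates otherwise, is an idea from nonconvex minimization with a Lipschitz or H\"older Hessian \cite{LL,MT}. We show that separate concavity can replace that smoothness. Our energy is a polarized one, as in the integrators of \cite{DO}. Our lower bound uses the zero-chain and rotation framework \cite{CDHS,OX}. Placing slow chains between the stages of a nonconvex instance was used for nonconvex--strongly-concave problems in \cite{LTZJ,ZYGKH}.

\begin{table}[t]
\centering\small
\caption{Oracle complexity for accuracy $\eps$. The first row concerns the gap of a Lagrangian reformulation.}\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Ref.\ / Result}&\textbf{Coupling in $(y,\theta)$}&\textbf{Parameter set}&\textbf{Complexity}\\
\midrule
\cite{AH}&Separable, concave&Learned, $\delta=\eps$&$\mathcal O(\eps^{-2})$\\
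\cite{LJJ,OLR,KM}&Nonconcave&Explicit&$\tilde{\mathcal O}(\eps^{-5/2})$\\
\midrule
Cor.~\ref{cor:upper}&Separately concave&Learned&$\tilde{\mathcal O}(\eps^{-7/3}+\eps^{-11/6}\delta^{-1/2})$\\
Thm.~\ref{thm:lower}&Separately affine&Learned&$\Omega(\eps^{-7/3}+\eps^{-11/6}\delta^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We propose a \emph{staggered momentum method} that finds an $\eps$-equilibrium by solving $\mathcal O(\eps^{-11/6})$ strongly convex--strongly concave problems of the separable form \eqref{eq:sep}. It needs only Lipschitz gradients, and it requires neither $\ell^*$ nor projections onto $\Xi_\delta$.
\item We prove a matching lower bound for deterministic methods. For $\delta=\eps$, the optimal rate after $K$ oracle calls is therefore $\tilde\Theta(K^{-3/7})$.
\item The two bounds locate the cost of learning. Up to logarithms, an implicit parameter set is as cheap as an explicit one when $\delta\ge\eps$. For smaller $\delta$, it costs an unavoidable factor $\sqrt{\eps/\delta}$.
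\end{itemize}

\subsection{Motivating Example}
Add sector risk limits to the portfolio problem of \cite{AH}. Let $\bar r$ be the vector of expected returns, and let $P_j$ project onto the assets of sector $j$. The Lagrangian is
\[
\Phi(x,y;\Sigma)=\tfrac12x^\top\Sigma x-\kappa\,\bar r^\top x+\sum_j y_j\big(x^\top P_j\Sigma P_jx-b_j\big),
\]
where $y\ge0$ ranges over a bounded set. Suppose that $\Sigma\succeq0$ is fitted by least squares to partially observed covariances. Then the learning problem typically has many solutions. The coupling is convex in $x$ and affine in each of $y$ and $\Sigma$, but it is not jointly concave in $(y,\Sigma)$.

\section{Preliminaries}
\subsection{Assumptions and Definitions}
All norms are Euclidean, and $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\log(1/(\eps\delta))$.

\begin{assumption}\label{as}
(i) The sets $X,Y,\Xi$ are compact and convex, contain the origin, and lie in unit balls.
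(ii) The function $\Phi$ is continuously differentiable. On $X\times Y\times\Xi$, its gradient is $1$-Lipschitz and has norm at most $1$. On this set, $\Phi$ is convex in $x$, concave in $y$, and concave in $\theta$ when the other two variables are fixed.
(iii) The function $\ell$ is convex with a $1$-Lipschitz gradient on the whole space, and $\|\nabla\ell\|\le1$ on $\Xi$.
\end{assumption}

The unit constants are a normalization. For radius $D$, Lipschitz constants $L$ and $L_\ell$, and gradient bounds $LD$ and $L_\ell D$, replace $\eps$ by $\eps/(LD^2)$ and $\delta$ by $\delta/(L_\ell D^2)$.

\begin{definition}\label{def:gap}
The gap function at $(x,y,\theta)\in X\times Y\times\Xi_\delta$ is
\begin{align*}
\mathcal G(x,y,\theta)\triangleq{}&\Big[\Phi(x,y;\theta)-\min_{x'\in X}\Phi(x',y;\theta)\Big]+\Big[\max_{y'\in Y}\Phi(x,y';\theta)-\Phi(x,y;\theta)\Big]\\
&+\Big[\max_{\theta'\in\Xi_\delta}\Phi(x,y;\theta')-\Phi(x,y;\theta)\Big].
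\end{align*}
A point of $X\times Y\times\Xi_\delta$ with $\mathcal G\le\eps$ is an \emph{$\eps$-equilibrium}.
\end{definition}

Each bracket is nonnegative. The first two add up to the duality gap of $(x,y)$ for the parameter $\theta$. Under \eqref{eq:sep}, we have $\mathcal G=\max_{y',\theta'}\Phi(x,y';\theta')-\min_{x'}\Phi(x',y;\theta)$, which is the primal--dual gap of \eqref{eq:prob}.

\begin{definition}\label{def:oracle}
An \emph{oracle call} at a point $(x,y,\theta)$ returns the values and gradients of $\Phi$ and $\ell$, and the projections of $x,y,\theta$ onto $X,Y,\Xi$. A \emph{deterministic method} knows $\eps$, $\delta$ and the dimensions. Its queries and its output are arbitrary functions of the earlier answers.
\end{definition}

\begin{remark}\label{rem:global}
An equilibrium need not solve \eqref{eq:prob} globally, and that stronger goal is out of reach. Take $X=[0,1]$, let $Y=\Xi$ be the unit ball of $\mathbb R^d$, and let $\ell=0$. For a unit vector $q$ and $b\in\{0,1\}$, put $\Phi=\frac14[b\,x\ip qy\ip q\theta+(1-x)/2]$. If a deterministic method makes fewer than $d/2$ calls when $b=0$, choose $q$ orthogonal to all queried $y$ and $\theta$. The answers are then the same for $b=1$. The output $x$ has suboptimality $(1-x)/8$ in the first case and $x/8$ in the second. One of these is at least $1/16$.
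\end{remark}

\section{Proposed Method}
Write $u=(y,\theta)$ and $\Phi(x,u)=\Phi(x,y;\theta)$. The method has two ingredients. The first is the \emph{staggered coupling}
\[
H(x,u,u')\triangleq\tfrac12\big[\Phi(x,y;\theta')+\Phi(x,y';\theta)\big].
\]
It is symmetric in $(u,u')$ and satisfies $H(x,u,u)=\Phi(x,u)$. For fixed $u'$, it is convex in $x$, concave in $u$, and separable. The symmetry lets us use undamped momentum while keeping an energy monotone.

The second ingredient is a primal regularizer with an anchor $a\in X$:
\[
R_a(x)\triangleq\mu\|x\|^2-\tfrac\mu2\|x-a\|^2=\tfrac\mu2\|x+a\|^2-\mu\|a\|^2 .
\]
It is $\mu$-strongly convex, and $|R_a|\le\mu$ on $X$. The anchor term has the opposite sign to a proximal term. As a result, a large move of $x$ will certify progress.

Let $U$ be the convex set defined in line~2 of Algorithm~\ref{alg}. A \emph{step} approximately solves the SP problem
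\[
\min_{x\in X}\max_{u\in U}\ S_k(x,u)\triangleq H(x,u,u_k)+R_a(x)-\tfrac12\|u-2u_k+u_{k-1}\|^2 .
\]
Precisely, it finds $(x_k,u_{k+1})\in X\times U$ such that, for all $(x,u)\in X\times U$,
\begin{equation}\label{eq:step}
S_k(x_k,u)-S_k(x,u_{k+1})+\tfrac12\|u-u_{k+1}\|^2+\tfrac\mu2\|x-x_k\|^2\le\xi .
\end{equation}

\begin{algorithm}[ht]
\caption{Staggered momentum method}\label{alg}
\begin{algorithmic}[1]
\Require $\eps,\delta\in(0,1/4]$; set $\mu=\eps$, $E=\eps^{5/3}$, $N=\lceil\eps^{-1/6}\rceil$, $\xi=E/(4N+4)$
\State Find $\theta^\circ\in\Xi$ with $\ell(\theta^\circ)\le\ell^*+\eps\delta$
\State $\hat\ell\gets\ell(\theta^\circ)+(1-\eps)\delta$, \quad $U\gets Y\times\{\theta\in\Xi:\ell(\theta)\le\hat\ell\}$
\State $u_0\gets(0,\theta^\circ)$, \quad $a\gets0$, \quad $V\gets\Phi(0,u_0)-1$
\State $u_{-1}\gets u_0$ \Comment{a phase starts here}
\For{$k=0$ to $N$}
\State Compute $(x_k,u_{k+1})$ satisfying \eqref{eq:step}
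\State $v_k\gets H(x_k,u_{k+1},u_k)+R_a(x_k)$
\State $V^+\gets v_k-\frac18\|u_{k+1}-u_k\|^2+\frac\mu4\|x_k-a\|^2-\xi$
\If{$V^+\ge V+E$}
\State $(u_0,a,V)\gets\big(\frac12(u_k+u_{k+1}),\ \frac12(a+x_k),\ V^+\big)$; \textbf{go to line 4}
\EndIf
\EndFor
\State \Return $(\bar x,\bar u)=\sum_{k=0}^N\gamma_k(x_k,u_k)$, where $\gamma_0=\gamma_N=\frac1{2N}$ and $\gamma_k=\frac1N$ otherwise
\end{algorithmic}
\end{algorithm}

We first record the cost of a step, and then establish the energy inequality.

\begin{lemma}\label{lem:cost}
Under Assumption~\ref{as}, a step can be computed deterministically with $\mathcal O\big((\eps^{-1/2}+\delta^{-1/2})\log^3\frac1{\eps\delta}\big)$ oracle calls.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{lemma}\label{lem:energy}
Suppose Assumption~\ref{as} holds, and let $d_k\triangleq u_k-u_{k-1}$. In every phase,
\begin{align}
\Phi(x,u_0)+R_a(x)&\ge V&&\text{for all }x\in X,\label{eq:inv}\\
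v_k&\ge V+\|d_{k+1}\|^2-(2k+1)\xi&&\text{at every step }k.\label{eq:energy}
\end{align}
\end{lemma}
\begin{proof}
Set $x=x_k$ in \eqref{eq:step} and expand the squares. Separately, set $u=u_{k+1}$. This gives, for all $u\in U$ and $x\in X$,
\begin{align}
H(x_k,u,u_k)+R_a(x_k)&\le v_k+\ip{d_{k+1}-d_k}{u-u_{k+1}}+\xi,\label{eq:u}\\
H(x,u_{k+1},u_k)+R_a(x)&\ge v_k+\tfrac\mu2\|x-x_k\|^2-\xi.\label{eq:x}
\end{align}
Inequality \eqref{eq:inv} holds in the first phase, because $\Phi$ is $1$-Lipschitz and $R_0\ge0$. Assume that it holds in the current phase, and take $u=u_{k-1}$ in \eqref{eq:u}. The inner product becomes $\|d_k\|^2-\|d_{k+1}\|^2$. For $k=0$, the left side is at least $V$, and $d_0=0$. For $k\ge1$, the left side is at least $v_{k-1}-\xi$, by the symmetry of $H$ and \eqref{eq:x} at step $k-1$. Hence
\[
v_0-\|d_1\|^2\ge V-\xi,\qquad v_k-\|d_{k+1}\|^2\ge v_{k-1}-\|d_k\|^2-2\xi ,
\]
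which proves \eqref{eq:energy}.

It remains to check \eqref{eq:inv} after a restart at step $k$. Let $u^+=\frac12(u_k+u_{k+1})$ and $a^+=\frac12(a+x_k)$. The point $u^+$ is also the midpoint of $(y_{k+1},\theta_k)$ and $(y_k,\theta_{k+1})$, which are $\|d_{k+1}\|$ apart. Smoothness therefore gives
\[
\Phi(x,u^+)\ge H(x,u_{k+1},u_k)-\tfrac18\|d_{k+1}\|^2 .
\]
By the parallelogram law,
\[
R_{a^+}(x)-R_a(x)+\tfrac\mu2\|x-x_k\|^2=\tfrac\mu2\|x-a^+\|^2+\tfrac\mu4\|x_k-a\|^2 .
\]
Combining these two relations with \eqref{eq:x} yields $\Phi(x,u^+)+R_{a^+}(x)\ge V^+$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as} holds. Algorithm~\ref{alg} stops after at most $15\eps^{-11/6}$ steps and returns a $60\eps$-equilibrium.
\end{theorem}
\begin{proof}
\emph{Number of steps.} By \eqref{eq:inv} and $R_a(0)\le0$, we always have $V\le\Phi(0,u_0)$. The diameter of $U$ is at most $2\sqrt2$, so $V$ increases by less than $4$ in total. Each restart increases it by at least $E$. The number of steps is thus at most $(4/E+1)(N+1)\le15\eps^{-11/6}$.

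\emph{The last phase.} Here $V^+<V+E$ for $k=0,\dots,N$. Since $(2k+2)\xi\le E/2$, inequality \eqref{eq:energy} gives $\frac78\|d_{k+1}\|^2+\frac\mu4\|x_k-a\|^2\le\frac32E$. Consequently,
\begin{equation}\label{eq:small}
\|d_{k+1}\|^2\le2E,\qquad\|x_k-a\|^2\le6\eps^{2/3},\qquad V-\tfrac E2\le v_k-\xi,\qquad v_k+\xi\le V+2E .
\end{equation}
As $N\le2\eps^{-1/6}$, we also obtain
\begin{equation}\label{eq:var}
\sum_k\gamma_k\|u_k-\bar u\|^2\le\sum_k\gamma_k\|u_k-u_0\|^2\le2EN^2\le8\eps^{4/3}.
\end{equation}

\emph{Deviations of $x$.} Consider the $2N$ points $(y_{k+1},\theta_k)$ and $(y_k,\theta_{k+1})$ with $0\le k<N$. Their mean is $\bar u$, and their mean squared distance from $\bar u$ is the left side of \eqref{eq:var}. Smoothness, \eqref{eq:x} and \eqref{eq:small} give, for all $x\in X$,
\begin{equation}\label{eq:low}
\Phi(x,\bar u)\ge\frac1N\sum_{k=0}^{N-1}H(x,u_{k+1},u_k)-4\eps^{4/3}\ge V-\tfrac E2-\mu-4\eps^{4/3}\ge V-6\eps .
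\end{equation}

\emph{Deviations of $y$ and $\theta$.} Fix $u\in U$ and put $b_k=\ip{d_k}{u-u_k}$. Then $b_0=0$, $|b_k|\le4\eps^{5/6}$, and
\[
\ip{d_{k+1}-d_k}{u-u_{k+1}}=b_{k+1}-b_k+\ip{d_k}{d_{k+1}}.
\]
Moreover, $\sum_k\gamma_k(b_{k+1}-b_k)=(b_{N+1}+b_N-b_1)/(2N)\le6\eps$. Averaging \eqref{eq:u} therefore gives
\begin{equation}\label{eq:avg}
\sum_k\gamma_kH(x_k,u,u_k)\le V+2E+\mu+6\eps+2E\le V+11\eps .
\end{equation}
The gradient $\nabla_{u'}H(x,u,u')$ is $1$-Lipschitz in $(x,u')$. With $g=\nabla_{u'}H(a,u,\bar u)$, it follows that
\[
H(x_k,u,u_k)\ge H(x_k,u,\bar u)+\ip g{u_k-\bar u}-\|x_k-a\|\,\|u_k-\bar u\|-\tfrac12\|u_k-\bar u\|^2 .
\]
Average this inequality with the weights $\gamma_k$. The linear term vanishes. By \eqref{eq:small} and \eqref{eq:var}, the last two terms lose at most $\sqrt{48}\,\eps+4\eps^{4/3}\le11\eps$. Convexity in $x$ and \eqref{eq:avg} now give
\begin{equation}\label{eq:high}
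H(\bar x,u,\bar u)\le V+22\eps\qquad\text{for all }u\in U.
\end{equation}

\emph{The gap.} We have $\ell^*+(1-\eps)\delta\le\hat\ell\le\ell^*+\delta$, so $\bar u\in Y\times\Xi_\delta$. Let $\theta^*$ minimize $\ell$ on $\Xi$. For $\theta'\in\Xi_\delta$, the point $(1-\eps)\theta'+\eps\theta^*$ has loss at most $\hat\ell$ and lies within $2\eps$ of $\theta'$. Hence, by \eqref{eq:low} and \eqref{eq:high},
\[
\mathcal G(\bar x,\bar u)\le2\max_{u\in U}H(\bar x,u,\bar u)-\Phi(\bar x,\bar u)-\min_{x\in X}\Phi(x,\bar u)+2\eps\le58\eps.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:upper}
Under Assumption~\ref{as}, for $\eps,\delta\in(0,1/4]$, a deterministic method finds an $\eps$-equilibrium with
\[
\mathcal O\Big(\big(\eps^{-7/3}+\eps^{-11/6}\delta^{-1/2}\big)\log^3\tfrac1{\eps\delta}\Big)
\]
oracle calls.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg} with accuracy $\eps/60$. Started at the origin, the accelerated projected gradient method has error at most $2/(k+1)^2$ on $\ell$ after $k$ iterations \cite[Theorem~4.4]{BT}. Thus line~1 costs $\mathcal O((\eps\delta)^{-1/2})$ calls. Theorem~\ref{thm:upper} and Lemma~\ref{lem:cost} bound the remaining cost.
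\end{proof}

\begin{remark}
The exponent comes from the product $\|x_k-a\|\,\|u_k-\bar u\|$, which must be $\mathcal O(\eps)$. The restart test bounds its two factors by $\mathcal O(\sqrt{E/\eps})$ and $\mathcal O(E/\eps)$, and this leads to $E=\eps^{5/3}$. The next section shows that the resulting complexity is intrinsic to the problem.
\end{remark}

\section{A Matching Lower Bound}
We construct a function $\phi(x,u)$ that is affine in $x$ and quadratic in $u$, and then split $u$ into two copies $y$ and $\theta$. The notation of this section is independent of the previous one.

The instance consists of $J$ \emph{epochs}. Each epoch has $2T$ \emph{stages}, and each stage is a chain of $n+1$ coordinates. A variable $z_j$ records whether epoch $j$ is finished. Near an equilibrium, $x$ must activate the first unfinished epoch. This forces its stages to switch on one after another, which in turn forces $z_j$ to rise.

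\subsection{The Hard Instance}
Fix an integer $m\ge2$ and $\delta\in(0,1/4]$. Let $\delta_0=100\delta$, and set
\begin{gather*}
J=m^3,\qquad T=m^2,\qquad n=\max\big\{m^2,\lfloor\sqrt{m/\delta_0}\rfloor\big\},\\
\rho=m^{-1},\qquad r=10^{-3}m^{-2},\qquad\zeta=m^{-3/2},\qquad\eta=\rho r,\qquad W=\eta rT .
\end{gather*}
Thus $W=10^{-6}m^{-3}$, $\eta=10^3W$ and $\zeta^2=10^6W$.

The vector $w$ consists of blocks $w_{ji}=(w_{ji}^0,\dots,w_{ji}^n)$ for $1\le j\le J$ and $1\le i\le2T$. Call $h_{ji}=w_{ji}^0$ the head and $t_{ji}=w_{ji}^n$ the tail of a block. Let $h$ and $t$ be the vectors of all heads and tails. Put $\sigma=(\sigma^0,\dots,\sigma^n)=(1,n^{-1/2},\dots,n^{-1/2},1)$, and define
\[
(Bw)_{ji}^k=n^{-1/2}\big(w_{ji}^{k-1}/\sigma^{k-1}-w_{ji}^k/\sigma^k\big),\qquad k=1,\dots,n.
\]
Then $\|B\|\le2$, $\|\sigma\|^2\le3$, and $B$ annihilates a block proportional to $\sigma$. Summing over $k$ and using the Cauchy--Schwarz inequality gives
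\begin{equation}\label{eq:rod}
\|h-t\|\le n\|Bw\|.
\end{equation}
The variables $u=(w,z,\tau)$ and $x=(p,s,\lambda)$ range over
\begin{align*}
\mathsf U&=\{w\ge0,\ \|w\|\le1\}\times\{\zeta\ge z_1\ge\dots\ge z_J\ge0\}\times[0,1],\\
\mathsf X&=\Big\{p\ge0,\ \textstyle\sum_jp_j\le1,\ \ 0\le s_{ji}\le\rho p_j,\ \ \|\lambda\|\le1\Big\}.
\end{align*}
Both sets lie in balls of radius $2$. With the constants $t_{j0}=r$ and $z_0=\zeta$, define the nonnegative quantities
\[
F_{ji}=2\big[(\rho p_j-s_{ji})t_{j,i-1}+s_{ji}r\big],\qquad
D=\sum_{j,i}h_{ji}F_{ji},\qquad
C=\frac\eta\zeta\sum_jp_jz_j\sum_{i>T}t_{ji}.
\]
Finally, let
\begin{align*}
\phi(x,u)&=D+C-\tfrac\rho2\|t\|^2-\ip\lambda{Bw}+\tau+2\|z\|^2-\sum_jp_j(z_{j-1}^2-z_j^2),\\
\ell_0(u)&=\tfrac12\|Bw\|^2+\delta_0\tau,\qquad\qquad\mathsf U'=\{u\in\mathsf U:\ell_0(u)\le\delta_0\}.
\end{align*}
Since $\min_{\mathsf U}\ell_0=0$, the set $\mathsf U'$ consists of the $\delta_0$-optimal points of $\ell_0$.

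\begin{lemma}\label{lem:core}
Let $e=W/10$. Suppose that $(x,u)\in\mathsf X\times\mathsf U'$ satisfies
\begin{align}
\phi(x,u)-\phi(x',u)&\le e\qquad\text{for all }x'\in\mathsf X,\label{eq:a}\\
\ip{\nabla_u\phi(x,u)}{u'-u}&\le e\qquad\text{for all }u'\in\mathsf U'.\label{eq:b}
\end{align}
Then $z_J>0$.
\end{lemma}
\begin{proof}
\emph{Step 1: the heads and tails are small.} Let $\beta=\|Bw\|$ and $Q=\eta\sqrt{2T}(\|h\|+\|t\|)$. Then $\eta\sum_i(h_{ji}+t_{ji})\le Q$ for every $j$. Apply \eqref{eq:a} first with each $s_{ji}$ replaced by $\rho p_j$, and then with the best $\lambda$. This gives
\[
D\le2\eta\sum_jp_j\sum_ih_{ji}+e,\qquad\ip\lambda{Bw}\ge\beta-e .
\]
In particular, $2D+C\le4Q+2e$. The function $D$ is a sum of nonnegative terms of degree one or two in $w$, so $\ip{\nabla_wD}w\le2D$. Also, $1-\tau\ge\beta^2/(2\delta_0)$ on $\mathsf U'$. Therefore
\begin{equation}\label{eq:P}
P\triangleq\ip{\nabla_u\phi}{(0,z,1)-u}\ge\rho\|t\|^2+\beta+\frac{\beta^2}{2\delta_0}-4Q-3e .
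\end{equation}
By \eqref{eq:rod}, we have $5Q\le10\eta\sqrt{2T}\|t\|+b\beta$, where $b=5\eta\sqrt{2T}\,n$. Since $\eta^2T/\rho=W$, the first term is at most $\rho\|t\|^2+50W$. If $n=m^2$, then $b\le1$. Otherwise $n^2\le m/\delta_0$, and
\[
b\beta\le\frac{\beta^2}{2\delta_0}+\frac{b^2\delta_0}2\le\frac{\beta^2}{2\delta_0}+25W .
\]
In both cases \eqref{eq:P} gives $P\ge Q-75W-3e$. Since $P\le e$ by \eqref{eq:b}, we conclude that
\begin{equation}\label{eq:QP}
Q\le76W,\qquad P\ge-76W .
\end{equation}

\emph{Step 2: there is a first unfinished epoch.} Suppose that $z_J=0$. We have $\partial_{z_j}\phi\ge2z_j+\frac\eta\zeta p_j\sum_{i>T}t_{ji}$. Raising every $z_j$ to $\zeta$ in \eqref{eq:b} gives
\begin{equation}\label{eq:z}
\sum_j(\zeta-z_j)\Big(2z_j+\frac\eta\zeta p_j\sum_{i>T}t_{ji}\Big)\le e .
\end{equation}
As $e=10^{-7}\zeta^2$, each $z_j/\zeta$ is at most $0.01$ or at least $0.99$. From now on, let $j$ be the first index with $z_j\le0.01\zeta$. The numbers $q_k=(z_{k-1}^2-z_k^2)/\zeta^2$ are nonnegative and sum to one, and $q_j\ge0.98$.

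\emph{Step 3: epoch $j$ is active.} In \eqref{eq:a}, let $p'$ be the $j$th unit vector, let $s'_{ki}=\rho p'_k$, and keep $\lambda$. The value of $D+C$ is nonnegative at $x$ and at most $2Q$ at $x'$. Hence
\[
0.96\,\zeta^2(1-p_j)\le\zeta^2\Big(q_j-\sum_kp_kq_k\Big)\le2Q+e\le153W .
\]
In particular, $p_j\ge3/4$.

\emph{Step 4: all its stages are on.} Suppose that $t_{j,i-1}\ge r>t_{ji}$ for some $i$. Then $F_{ji}\ge2\rho p_jr\ge3\eta/2$. Let $w'$ equal $\sigma/\sqrt3$ on block $(j,i)$ and zero elsewhere. Then $Bw'=0$, so $u'=(w',z,1)\in\mathsf U'$. The derivatives of $D$ and $C$ with respect to $t_{ji}$ are nonnegative. Thus, by \eqref{eq:QP},
\[
\ip{\nabla_u\phi}{u'-u}=P+\ip{\nabla_w\phi}{w'}\ge-76W+\frac{F_{ji}-\rho t_{ji}}{\sqrt3}\ge-76W+\frac\eta{2\sqrt3}>e .
\]
This contradicts \eqref{eq:b}. Since $t_{j0}=r$, it follows that $t_{ji}\ge r$ for all $i$.

The $j$th term of \eqref{eq:z} is now at least $0.99\cdot\frac34\,\eta Tr>e$, and the other terms are nonnegative. This contradiction shows that $z_J>0$.
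\end{proof}

\subsection{The Complexity Bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. For every $\eps\in(0,\eps_0]$, $\delta\in(0,1/4]$ and deterministic method, there is an instance satisfying Assumption~\ref{as} on which the method needs at least
\[
c\,\big(\eps^{-7/3}+\eps^{-11/6}\delta^{-1/2}\big)
\]
oracle calls to output an $\eps$-equilibrium. In this instance $\Phi$ is affine in each of its three variables, $\ell$ is quadratic, and the dimensions are polynomial in $1/\eps$ and $1/\delta$.
\end{theorem}
\begin{proof}
\emph{Step 1: splitting $u$.} Write $\phi(x,u)=\frac12u^\top A(x)u+b(x)^\top u+\phi(x,0)$ with $A(x)$ symmetric, and let
\[
\tilde\phi(x,y,\theta)=\tfrac12y^\top A(x)\theta+\tfrac12b(x)^\top(y+\theta)+\phi(x,0).
\]
This is a sum of a fixed number of multilinear forms of degree at most three, with norms bounded by an absolute constant. For the trilinear forms, this follows from $\sum_k|a_k|\,\|b_k\|\,\|c_k\|\le\|a\|\|b\|\|c\|$, together with $\eta\sqrt T/\zeta\le1$ for the term $C$. Hence there is an absolute constant $L_1$ that bounds both the norm and the Lipschitz constant of $\nabla\tilde\phi$ on $\mathsf X\times\mathsf U\times\mathsf U$.

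Give the minimizing player one more variable $\pi$, with $\|\pi\|\le1$, and define
\[
\Phi_0\big((x,\pi),y;\theta\big)=\tilde\phi(x,y,\theta)-2L_1\ip\pi{y-\theta},\qquad y\in\mathsf U,\quad\theta\in\mathsf U' .
\]
Consider a point whose gap for $\Phi_0$ is at most $g$, and let $\Delta=\|y-\theta\|$. Optimizing $\pi$ gains $2L_1(\Delta-\ip\pi{y-\theta})$. Replacing $y$ by $\theta$ gains at least $2L_1\ip\pi{y-\theta}-L_1\Delta$. Adding the two gains shows that $L_1\Delta\le g$.

Put $u=\theta$. For every $x'\in\mathsf X$, we get $\phi(x,u)-\phi(x',u)\le g+2L_1\Delta\le3g$. Next, let $u'\in\mathsf U'$. Since $\Phi_0$ is affine in $y$ and in $\theta$,
\[
\ip{\nabla_y\Phi_0}{u'-y}+\ip{\nabla_\theta\Phi_0}{u'-\theta}\le g .
\]
The terms with $\pi$ cancel in $\nabla_y\Phi_0+\nabla_\theta\Phi_0$, so this sum is within $2L_1\Delta$ of $\nabla_u\phi(x,u)$. Also $\|\nabla_y\Phi_0\|\le3L_1$ and $\|u'-u\|\le4$. Hence $\ip{\nabla_u\phi}{u'-u}\le g+3g+8g$. By Lemma~\ref{lem:core}, a gap of at most $W/120$ forces the coordinate $z_J$ of $\theta$ to be positive.

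\emph{Step 2: normalization.} The three sets lie in balls of radius $3$. Shrink them by the factor $3$, and use $\Phi=\Phi_0(3\,\cdot)/L_2$ and $\ell=\ell_0(3\,\cdot)/100$. Assumption~\ref{as} holds for a large enough absolute constant $L_2$, and $\Xi_\delta=\mathsf U'/3$. Let $m$ be the largest integer with $\eps\le W/(120L_2)$. For small $\eps_0$, we have $m\ge2$ and $m=\Theta(\eps^{-1/3})$. Every $\eps$-equilibrium then has $z_J>0$.

\emph{Step 3: levels.} Arrange the coordinates in consecutive levels, starting at level $1$ and proceeding epoch by epoch. Epoch $j$ contributes, in this order:
\begin{itemize}
\item the level $\{p_j\}$;
\item for $i=1,\dots,T$, the levels $\{h_{ji},s_{ji}\},\{w_{ji}^1,\lambda_{ji}^1\},\dots,\{w_{ji}^n,\lambda_{ji}^n\}$;
\item one level containing $z_j$ and all coordinates of the stages $i>T$.
\end{itemize}
Put $\tau$ in level $1$. A coordinate of $y$, $\theta$ or $\pi$ has the level of the corresponding coordinate of $u$. There are $M=J(2+T(n+1))\ge m^5n$ levels, and $z_J$ belongs to the last.

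By inspection, each linear monomial of $\Phi$ or $\ell$ has level $1$. In each monomial of higher degree, the two highest levels among its factors, counted with multiplicity, differ by at most one. Thus, at a point supported on levels at most $k$, both gradients are supported on levels at most $k+1$.

Setting all coordinates above level $k$ to zero maps each of the three sets into itself. This operation does not increase the distance to a point supported on levels at most $k$. Hence the projections of such a point are supported on those levels too.

\emph{Step 4: rotation.} Embed each of the three spaces in a space with $M$ more dimensions, using a matrix $O$ with orthonormal columns. Map each set by its matrix $O$, and compose the functions with the matrices $O^\top$. This preserves Assumption~\ref{as} and the gap. The new oracle applies $O^\top$ to the query, calls the old oracle, and applies $O$ to the returned vectors.

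We choose the columns while the method runs. When the $k$th query arrives, choose the columns of level $k$ to be orthonormal, and orthogonal to all earlier columns and to the first $k$ queries. Later columns will also be orthogonal to these queries. In the original coordinates, the $k$th query is therefore supported on levels below $k$. By Step~3, its answer depends only on columns that are already chosen.

Treat the output as one more query, and choose any remaining columns orthogonal to all queries. If the method made fewer than $M$ calls, its output has $z_J=0$ and is not an $\eps$-equilibrium. Finally,
\[
M\ge m^5n=\Omega\big(m^7+m^{11/2}\delta^{-1/2}\big)=\Omega\big(\eps^{-7/3}+\eps^{-11/6}\delta^{-1/2}\big).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:team}
Under Assumption~\ref{as} with $\ell=0$, the deterministic oracle complexity of an $\eps$-equilibrium, that is, of an approximate Nash equilibrium of the game between the team $(y,\theta)$ and $x$, is $\tilde\Theta(\eps^{-7/3})$.
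\end{corollary}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper} with $\delta=1/4$. For the lower bound, take $n=m^2$, $\ell_0=0$ and $\mathsf U'=\mathsf U$ in the construction. The term $\beta^2/(2\delta_0)$ disappears from \eqref{eq:P}, but it is not used when $n=m^2$. The rest of the argument is unchanged.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:lower}, the method accesses the sets only through projections. Some methods start at the origin and use only linear combinations, gradients and projections. For them, Step~3 proves the same bound on one fixed instance with explicitly known sets. The theorem makes no claim about general randomized methods.
\end{remark}

\section{Conclusion}
Equilibria of pessimistic misspecified SP problems can be computed without separability, and their deterministic first-order complexity is $\tilde\Theta(\eps^{-7/3}+\eps^{-11/6}\delta^{-1/2})$. A near-optimal method reduces the problem to a sequence of separable ones. Separate concavity lets it use momentum, and a reversed proximal term controls the primal variable. The exact logarithmic factors and the power of randomization remain open.

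\appendix
\section{Proof of Lemma~\ref{lem:cost}}\label{app}
We combine Nesterov's excessive gap technique \cite{N}, the view of a gradient as a step on the conjugate function \cite{LZ}, and bisection on a multiplier. These tools are known; see \cite{NC} for recent optimal bounds on related strongly convex--strongly concave problems. Write $S=S_k$ and $U_0=Y\times\Xi$. Set $\Lambda=40/\delta$ and $\xi_1=\xi^2/48$.

\paragraph{A fixed multiplier.}
For $\lambda\in[0,\Lambda]$, we find $(x_\lambda,u_\lambda)\in X\times U_0$ such that
\begin{equation}\label{eq:pen}
S(x_\lambda,u)-\lambda\ell(\theta)-S(x,u_\lambda)+\lambda\ell(\theta_\lambda)\le\xi_1\qquad\text{for all }(x,u)\in X\times U_0 .
\end{equation}
For $q=(x,p)$ with $x\in X$, define
\[
K(q,u)=H(x,u,u_k)-\ip p\theta-\tfrac12\|u-2u_k+u_{k-1}\|^2,\qquad\omega(q)=R_a(x)+(\lambda\ell)^\star(p),
\]
where $\star$ denotes the convex conjugate. Let $\varphi(q)=\max_{u\in U_0}K(q,u)$, which is convex. The function $\omega$ is $\nu$-strongly convex with $\nu=\min\{\mu,1/\Lambda\}$, and
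\begin{equation}\label{eq:conj}
\min_p\big[K((x,p),u)+\omega(x,p)\big]=S(x,u)-\lambda\ell(\theta).
\end{equation}
Put $\alpha=\sqrt\nu/4$ and $\xi_2=\alpha\xi_1/4$.

Given $\tilde q$, the function $K(\tilde q,\cdot)$ is $1$-strongly concave with a $2$-Lipschitz gradient. Hence $\mathcal O(\log(1/\xi_2))$ projected gradient steps give $\tilde u\in U_0$ with $K(\tilde q,\tilde u)\ge\varphi(\tilde q)-\xi_2$. Strong concavity at the midpoint of $u$ and $\tilde u$ then gives
\[
K(\tilde q,u)\le K(\tilde q,\tilde u)+2\xi_2-\tfrac14\|u-\tilde u\|^2 .
\]
Let $l$ be the linearization of $K(\cdot,\tilde u)$ at $\tilde q$. The gradient $\nabla_qK$ is $1$-Lipschitz in $q$ and $\sqrt2$-Lipschitz in $u$. Young's inequality therefore yields
\begin{equation}\label{eq:model}
l(q)\le K(q,\tilde u)\le\varphi(q)\le l(q)+\tfrac52\|q-\tilde q\|^2+2\xi_2 .
\end{equation}

We maintain points $q_j$ and $\hat u_j$, and an affine function $M_j\le K(\cdot,\hat u_j)$ whose slope in $p$ is $-\hat\theta_j$. Let $q_j^*$ minimize $M_j+\omega$, with minimum value $\psi_j$. The $x$-part of $q_j^*$ is a projection onto $X$, and its $p$-part is $\lambda\nabla\ell(\hat\theta_j)$. Initialize with $\tilde q=0$, $M_0=l$, $\hat u_0=\tilde u$ and $q_0=q_0^*$. In iteration $j$, compute $\tilde u$ and $l$ at $\tilde q=(1-\alpha)q_j+\alpha q_j^*$, and set
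\[
M_{j+1}=(1-\alpha)M_j+\alpha l,\qquad\hat u_{j+1}=(1-\alpha)\hat u_j+\alpha\tilde u,\qquad q_{j+1}=(1-\alpha)q_j+\alpha q_{j+1}^* .
\]
Let $\Delta_j=\|q_{j+1}^*-q_j^*\|$. By \eqref{eq:model} and the strong convexity of $\omega$,
\begin{align*}
(\varphi+\omega)(q_{j+1})&\le(1-\alpha)(\varphi+\omega)(q_j)+\alpha(l+\omega)(q_{j+1}^*)+\tfrac52\alpha^2\Delta_j^2+2\xi_2,\\
\psi_{j+1}&\ge(1-\alpha)\big(\psi_j+\tfrac\nu2\Delta_j^2\big)+\alpha(l+\omega)(q_{j+1}^*).
\end{align*}
Since $5\alpha^2\le(1-\alpha)\nu$, the quantity $\Gamma_j=(\varphi+\omega)(q_j)-\psi_j$ satisfies $\Gamma_{j+1}\le(1-\alpha)\Gamma_j+2\xi_2$. Also, $\Gamma_0\le\frac52(1+\Lambda^2)+2\xi_2$ by \eqref{eq:model}. Thus $\Gamma_j\le\xi_1$ after $\mathcal O(\nu^{-1/2}\log\frac1{\eps\delta})$ iterations. By \eqref{eq:conj}, the $x$-part of $q_j$ and the point $\hat u_j$ satisfy \eqref{eq:pen}.

\paragraph{Bisection.}
Let $c(u)=\ell(\theta)-\hat\ell$, so that $c\ge-\delta$ on $U_0$. We find $(\hat x,\hat u)\in X\times U$ with
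\begin{equation}\label{eq:plain}
\Gamma(x,u)\triangleq S(\hat x,u)-S(x,\hat u)\le2\xi_1\qquad\text{on }X\times U .
\end{equation}
If the solution of \eqref{eq:pen} for $\lambda=0$ has $c\le0$, it already has this property. Suppose it does not.

The oscillation of $S(x,\cdot)$ on $U_0$ is at most $18$. Apply \eqref{eq:pen} with $\lambda=\Lambda$, $x=x_\Lambda$ and $\theta=\theta^*$. This gives $\ell(\theta_\Lambda)\le\ell^*+\delta/2$, so $c(u_\Lambda)\le0$. After $\mathcal O(\log\frac1{\eps\delta})$ bisections we have multipliers $\lambda_-<\lambda_+$ with $\delta(\lambda_+-\lambda_-)\le\xi_1$, whose solutions have constraint values $c_->0\ge c_+$.

Choose $\kappa\in[0,1]$ with $\kappa c_-+(1-\kappa)c_+=0$, and let $(\hat x,\hat u)$ be the corresponding convex combination of the two solutions. Then $\hat u\in U$. By \eqref{eq:pen} and convexity--concavity, on $X\times U$ we have
\[
\Gamma\le\xi_1-\kappa\lambda_-c_--(1-\kappa)\lambda_+c_+=\xi_1+(1-\kappa)|c_+|(\lambda_+-\lambda_-)\le2\xi_1 .
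\]

\paragraph{The quadratic terms.}
Fix $(x,u)\in X\times U$, and let $Z=\frac12\|u-\hat u\|^2+\frac\mu2\|x-\hat x\|^2\le6$. Apply \eqref{eq:plain} at $(1-t)(\hat x,\hat u)+t(x,u)$, with $t=\xi/12$. Since $\Gamma(\hat x,\hat u)=0$, strong concavity gives $t\,\Gamma(x,u)+t(1-t)Z\le2\xi_1$. Hence $\Gamma(x,u)+Z\le2\xi_1/t+6t=\xi$, which is \eqref{eq:step}.

Multiplying the lengths of the three nested loops gives $\mathcal O(\nu^{-1/2}\log^3\frac1{\eps\delta})$ oracle calls, as claimed.\qed

\end{document}
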